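\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cov}{\mathcal{N}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dimB}{\overline{\dim}_B\,}

\title{The size of the Pareto set in convex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

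\begin{abstract}
The Pareto set of $N$ strictly convex coercive functions on $\R^d$ is a continuous image of a simplex of dimension $N-1$. We determine how large it can be. For $2\leq N\leq d$ it always has Lebesgue measure zero, but its Hausdorff dimension can be $d$, even for $C^\infty$ functions. Our main result concerns functions that are uniformly convex of power type $q$, as in the stochastic approximation theorem of Beauzamy and Enflo. In this case the largest possible dimension is exactly
\[
\min\Big\{\frac{(N-1)q}{2},\ d-\frac{2(d-N+1)}{q}\Big\}.
\]
The first of these two bounds also holds in infinite-dimensional spaces, where the small diameter property alone gives no bound. If the functions are in addition of class $C^r$, $r\geq 2$, then a dimension greater than $N-1$ is possible if and only if $r<q$, and we find the largest dimension when $q\geq (d-N+1)r$.
\end{abstract}

\maketitle

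\section{Introduction}

This paper is concerned with the size of the solution set of a convex multiobjective optimization problem. Let $f_1,\dots,f_N$ be continuous, strictly convex, coercive functions on a reflexive Banach space $X$, bounded on bounded sets. For each $t$ in the simplex $\Sigma_N=\{t\in[0,1]^N\colon \sum_i t_i=1\}$, the function $u_t=\sum_i t_if_i$ has a unique minimum point $\phi(t)$. The set $\M=\phi(\Sigma_N)$ is the \emph{Pareto set}: it consists of the points at which no $f_i$ can be decreased without increasing another one.

Beauzamy and Enflo \cite{BE} approximated $\phi(t)$ by the minimum point of an average of objective functions drawn at random with probabilities $t_1,\dots,t_N$. Their main hypothesis is uniform convexity of power type $q\geq 2$, that is,
\begin{equation}\label{eq:type}
f_i(x)+f_i(x')-2f_i\Big(\frac{x+x'}{2}\Big)\geq c\,\|x-x'\|^q
\end{equation}
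on bounded sets. De Bernardi, Miglierina, Molho and Somaglia \cite{DMMS} replaced \eqref{eq:type} by the weaker small diameter property. They showed that this property makes $\phi$ continuous, and hence $\M$ compact and connected, and they derived their approximation theorem from the compactness of $\M$. This leads to the question studied here. \emph{How large can the compact set $\M$ be under each of the two hypotheses? In particular, does the exponent $q$ restrict its dimension?}

One expects $\M$ to have dimension at most $N-1$, and the known structure theorems agree with this. They concern generic smooth problems (see \cite{LP} and the references therein) or strongly convex ones, which correspond to $q=2$ \cite{HHIKT,MHI}. In the other direction, Bolte and Pauwels \cite{BP}, improving on Torralba, constructed a smooth convex function in the plane whose Tikhonov regularization path, which is a Pareto curve for two objectives, has infinite length. In the related setting of shadow boundaries, Indrei and Nurbekyan \cite{IN} proved H\"older estimates under uniform convexity, and found a $C^\infty$ strictly convex body with a shadow boundary that is not H\"older continuous. We know of no earlier result on the measure or on the largest dimension of $\M$ under the hypotheses of \cite{BE} or \cite{DMMS}.

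It turns out that $N-1$ is not the right bound. Let $X=\R^d$ and $2\leq N\leq d$. We prove that $\M$ is always a Lebesgue null set, and that under \eqref{eq:type} the largest possible value of its Hausdorff dimension is
\begin{equation}\label{eq:formula}
\min\Big\{\frac{(N-1)q}{2},\ d-\frac{2(d-N+1)}{q}\Big\}
\end{equation}
(Theorem~\ref{t:main}). The upper bounds require no differentiability, and the value \eqref{eq:formula} is attained by $C^2$ functions. The bound $(N-1)q/2$ is valid in every reflexive space. By contrast, the Pareto set of two $C^\infty$ functions on a Hilbert space, both with the small diameter property, can have a projection containing any prescribed compact set (Example~\ref{e:hilbert}). So the compactness theorem of \cite{DMMS} admits no general quantitative form.

We also study the effect of smoothness. Neither $C^\infty$ regularity nor \eqref{eq:type} with $q>2$ prevents the dimension from exceeding $N-1$, but together they do. More precisely, for $C^r$ functions satisfying \eqref{eq:type}, with $r\geq2$, the dimension can exceed $N-1$ if and only if $r<q$. When $q\geq (d-N+1)r$, its largest value is $d-(d-N+1)r/q$ (Corollary~\ref{c:smooth}). For instance, for two $C^r$ functions in the plane and $2\leq r\leq q$, the largest dimension is $2-r/q$. In the remaining range $3\leq r<q<(d-N+1)r$ our upper and lower bounds for $C^r$ functions do not match.

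Section~\ref{s:prelim} collects notation and the results that we quote. In Section~\ref{s:construction} we show that every continuous graph over a simplex is a Pareto set, and we relate the regularity of the graph to $q$ and $r$. This gives all the lower bounds. The upper bounds are proved in Section~\ref{s:main} for general objective functions and in Section~\ref{s:smooth} for smooth ones.

\section{Notation and preliminaries}\label{s:prelim}

All spaces are real, and $|\cdot|$ denotes a Euclidean or Hilbert norm. The letters $c,C$ denote positive constants that may change from line to line. The order of differentiability $r$ is an integer, while $q\geq 2$ is a real number. We always assume $N\geq2$ and write
\[
k=N-1\qquad\text{and, when $X=\R^d$ with $d\geq N$,}\qquad m=d-k\geq 1 .
\]

\subsection{Convex functions and Pareto sets}

Following \cite{DMMS}, a \emph{U-function} on a reflexive Banach space $X$ is a continuous strictly convex function which is bounded on bounded sets and has bounded sublevel sets. Given U-functions $f_1,\dots,f_N$, we put $F=(f_1,\dots,f_N)$ and define $u_t$, $\phi$ and $\M$ as in the introduction. The set $\M$ is bounded and coincides with the set of Pareto optimum points; see \cite[Section~3]{DMMS}. For a convex function $f$ we write
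\[
\Gamma_f(x,x')=f(x)+f(x')-2f\Big(\frac{x+x'}2\Big).
\]

\begin{definition}
Let $f\colon X\to\R$ be continuous and convex.
\begin{itemize}
\item $f$ is \emph{of power type $q$} if for each bounded set $B$ there is $c>0$ such that $\Gamma_f(x,x')\geq c\|x-x'\|^q$ for all $x,x'\in B$.
\item $f$ is \emph{uniformly convex on bounded sets} if, for bounded sequences, $\Gamma_f(x_n,x_n')\to0$ implies $\|x_n-x_n'\|\to0$.
\item $f$ has the \emph{small diameter property} (SDP) if, whenever $x^*\in\partial f(x)$, every minimizing sequence of $f-x^*$ converges to $x$.
\end{itemize}
\end{definition}

If $x$ minimizes a convex function $g$, then $g(x')-g(x)\geq\Gamma_g(x,x')$ for all $x'$. Applying this to $g=f-x^*$ on spheres centered at $x$, and using convexity, we see that uniform convexity on bounded sets implies the SDP. Applying it to $g=u_t$, we see that if all the $f_i$ are of power type $q$, then for each bounded set $B$ there is $c>0$ such that
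\begin{equation}\label{eq:growth}
u_t(x)-u_t(\phi(t))\geq c\,\|x-\phi(t)\|^q\qquad(x\in B,\ t\in\Sigma_N).
\end{equation}
For $h>0$, define
\[
\omega(h)=\sup\big\{\|x-\phi(t)\|\colon t\in\Sigma_N,\ x\in\M,\ u_t(x)-u_t(\phi(t))\leq h\big\}.
\]
For functions of power type $q$, \eqref{eq:growth} gives $\omega(h)\leq Ch^{1/q}$. In the same way, $\omega(h)\to0$ as $h\to 0$ whenever the $f_i$ are uniformly convex on bounded sets. By compactness, this is the case for all U-functions on $\R^d$.

\subsection{Covering numbers and dimensions}

Let $\cov(E,\epsilon)$ be the least number of closed balls of radius $\epsilon$ that cover $E$. The upper box dimension and the packing dimension of $E$ are
\[
\dimB E=\limsup_{\epsilon\to0}\frac{\log\cov(E,\epsilon)}{\log(1/\epsilon)},\qquad
\dim_PE=\inf\Big\{\sup_{l}\dimB E_l\colon E\subset\bigcup_{l\in\N}E_l\Big\}.
\]
The Hausdorff dimension satisfies $\dim_HE\leq\dim_PE\leq\dimB E$. All three are bi-Lipschitz invariant, and the first two are stable under countable unions; see \cite{Falconer}. Our results involve the function
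\[
\Delta(\alpha)=\min\{k/\alpha,\ d-m\alpha\},\qquad 0<\alpha\leq1 .
\]
It is continuous and strictly decreasing, with $\Delta(0^+)=d$ and $\Delta(1)=k$. It equals $d-m\alpha$ for $\alpha\leq k/m$, and $k/\alpha$ otherwise. The number \eqref{eq:formula} is $\Delta(2/q)$.

Almost every sample path of the fractional Brownian field of index $\beta$ has the properties in the next statement.

\begin{proposition}[\cite{Adler}; see also {\cite[Chapter~18]{Kahane}}]\label{p:fbm}
For every $\beta\in(0,1)$ there is a map $\R^k\to\R^m$, locally H\"older continuous of every order less than $\beta$, whose graph over $[0,1]^k$ has Hausdorff dimension $\Delta(\beta)$.
\end{proposition}

In Section~\ref{s:smooth} we use two standard facts on semialgebraic sets \cite[Chapters~4 and~6]{vdD}: semialgebraic maps do not increase dimension, and a semialgebraic family of nonempty sets has a semialgebraic selection. We also need the following uniform bound.

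\begin{proposition}[{\cite[Chapter~5]{YC}}]\label{p:semialg}
Let $V\subset\R^p\times[-1,1]^n$ be semialgebraic. There is $\kappa\geq1$ such that every nonempty fiber $V_P=\{\xi\colon(P,\xi)\in V\}$ satisfies $\cov(V_P,\lambda)\leq\kappa\lambda^{-\dim V_P}$ for all $\lambda\in(0,1]$.
\end{proposition}

\section{Convex problems with a prescribed Pareto set}\label{s:construction}

In this section $Y\neq\{0\}$ is a Hilbert space, possibly of finite dimension, and $X=\R^k\times Y$. We fix a nondegenerate simplex $T\subset\R^k$ with vertices $b_1,\dots,b_N$, and put $b(t)=\sum_it_ib_i$. For $\alpha\in(0,1)$, let
\[
\mu_\alpha(s)=\frac{s^\alpha}{\log(e+1/s)},\qquad \mu_\alpha(0)=0 .
\]
This is an increasing homeomorphism of $[0,\infty)$.

\begin{theorem}\label{t:graph}
Let $\psi\colon\R^k\to Y$ be continuous with compact support.
\begin{enumerate}[(i)]
\item There are $C^\infty$ U-functions $f_1,\dots,f_N$ on $X$, uniformly convex on bounded sets, such that $\phi(t)=\big(b(t),\psi(b(t))\big)$ for all $t\in\Sigma_N$. In particular, $\M$ is the graph of $\psi$ over $T$.
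\item If $2\leq r<q$ and $|\psi(y)-\psi(y')|\leq\mu_{r/q}(|y-y'|)$ for all $y,y'$, then the same map $\phi$ is obtained from $C^r$ U-functions of power type $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
We penalize the distance from a sequence of shrinking smooth tubes around the graph. The penalties are not convex, but one quadratic term in $y$ compensates for all of them.

\emph{Step 1: choice of the scales.} For $j\geq0$, let $\rho_j=2^{-j}$. We choose $\delta_j\in(0,\rho_j]$ and $w_j>0$ so that
\begin{equation}\label{eq:scales}
|\psi(y)-\psi(y')|\leq\rho_j\ \text{ if }|y-y'|\leq\delta_j,\qquad\quad \sum_jw_j\delta_j^{-r}<\infty .
\end{equation}
In case (i), uniform continuity provides $\delta_j$, and we put $w_j=(\delta_j)^j$. The series then converges for every $r$. In case (ii), let $s_j=\mu_{r/q}^{-1}(\rho_j)$, and put $\delta_j=\min\{s_j,\rho_j\}$ and $w_j=\rho_j^q$. Since $\mu_{r/q}(s)\geq s$ for small $s$, for large $j$ we have $\delta_j=s_j\leq 2^{-j}$, and so
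\[
w_j\delta_j^{-r}=\big(\log(e+1/s_j)\big)^{-q}\leq(j\log2)^{-q}.
\]
Thus \eqref{eq:scales} holds in both cases.

\emph{Step 2: definition of the functions.} Let $\psi_j$ be the convolution of $\psi$ with a standard mollifier supported in the ball of radius $\delta_j$. The derivatives of the mollifier have integral zero, so \eqref{eq:scales} gives
\begin{equation}\label{eq:moll}
|\psi_j-\psi|\leq\rho_j,\qquad\|D^l\psi_j\|\leq C_l\,\rho_j\delta_j^{-l}\quad(l\geq1).
\end{equation}
Let $\vartheta\in C^\infty(\R)$ vanish on $(-\infty,1]$ and satisfy $\vartheta''(s)=e^{-s-1/(s-1)}$ for $s>1$. Put $\theta(v)=\vartheta(|v|)$ for $v\in Y$. Then $\theta$ is nonnegative, convex, coercive and $C^\infty$, it vanishes on the unit ball, and each of its derivatives of order at least one is bounded. Moreover,
\begin{equation}\label{eq:theta}
D^2\theta(v)[\zeta,\zeta]\geq\min\big\{\vartheta''(|v|),\ \vartheta'(|v|)/|v|\big\}\,|\zeta|^2\qquad(|v|>1).
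\end{equation}
For $(y,z)\in X$, define
\[
v_j(y,z)=\frac{z-\psi_j(y)}{\rho_j},\qquad g_j=\theta\circ v_j,\qquad G=\sum_{j\geq0}w_jg_j .
\]
By \eqref{eq:moll} and $\delta_j\leq\rho_j$, we have $\|D^lv_j\|\leq C_l\delta_j^{-l}$ for $l\geq1$. The chain rule gives $\|D^lg_j\|\leq C_l\delta_j^{-l}$ for $l\geq1$. Each $g_j$ vanishes on the graph of $\psi$. By \eqref{eq:scales}, $G$ is therefore a nonnegative Lipschitz function of class $C^r$ (of class $C^\infty$ in case (i)) that vanishes on the graph of $\psi$. For a constant $L>0$ to be chosen, put
\[
f_i(y,z)=L|y-b_i|^2+G(y,z).
\]
These functions are bounded on bounded sets, and they are coercive because $G\geq w_0g_0$. Since $u_t$ differs from $L|y-b(t)|^2+G(y,z)$ by a constant, it attains its minimum at $(b(t),\psi(b(t)))$. It remains to prove the convexity properties.

\emph{Step 3: the second derivative.} Let $\xi=(\eta,\zeta)\in X$ and $\zeta_j=\zeta-D\psi_j(y)\eta$. At the point $(y,z)$,
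\[
D^2g_j[\xi,\xi]=\rho_j^{-2}D^2\theta(v_j)[\zeta_j,\zeta_j]-\rho_j^{-1}\big\langle\nabla\theta(v_j),D^2\psi_j[\eta,\eta]\big\rangle .
\]
The last term is at most $C\delta_j^{-2}|\eta|^2$ in absolute value, and $\sum_j w_j\delta_j^{-2}<\infty$. Hence, for $L$ large enough and $\gamma_j=w_j\rho_j^{-2}$,
\begin{equation}\label{eq:hess1}
D^2f_i[\xi,\xi]\geq|\eta|^2+\sum_j\gamma_j\,D^2\theta(v_j)[\zeta_j,\zeta_j]\geq|\eta|^2 .
\end{equation}
In particular, $f_i$ is convex.

Fix a ball $B\subset X$; from now on constants may depend on $B$. For $x=(y,z)$ put $R(x)=|z-\psi(y)|$, and let $R_1=\max\{6,\sup_BR\}$. If $x\in B$ and $R(x)>0$, let $j=j(x)$ be the least index with $3\rho_j\leq R(x)$. Then $R(x)\leq R_1\rho_j$, and so $2\leq|v_j(x)|\leq R_1+1$. By \eqref{eq:theta} and \eqref{eq:hess1},
\[
D^2f_i(x)[\xi,\xi]\geq|\eta|^2+c\gamma_j|\zeta_j|^2 .
\]
By \eqref{eq:moll}, we also have $\gamma_j|\zeta|^2\leq2\gamma_j|\zeta_j|^2+Cw_j\delta_j^{-2}|\eta|^2$. The sequence $w_j\delta_j^{-2}$ is bounded, so
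\begin{equation}\label{eq:hess2}
D^2f_i(x)[\xi,\xi]\geq c\,\gamma_{j(x)}|\zeta|^2,\qquad\text{where }\rho_{j(x)}\geq R(x)/R_1 .
\end{equation}

\emph{Step 4: uniform convexity.} Let $x\pm\xi\in B$, with $\xi=(\eta,\zeta)$. By \eqref{eq:hess1},
\begin{equation}\label{eq:gap1}
\Gamma:=\Gamma_{f_i}(x-\xi,x+\xi)=\int_{-1}^1(1-|\tau|)\,D^2f_i(x+\tau\xi)[\xi,\xi]\,d\tau\geq|\eta|^2 .
\end{equation}
Let $\nu$ be the modulus of continuity of $\psi$, and suppose that
\begin{equation}\label{eq:steep}
|\zeta|>2\nu(2|\eta|).
\end{equation}
For $\tau\in[1/2,1]$ we then have
\[
R(x+\tau\xi)+R(x-\tau\xi)\geq2\tau|\zeta|-\nu(2|\eta|)\geq|\zeta|/2 .
\]
So $R\geq|\zeta|/4$ at one of the points $x\pm\tau\xi$, and \eqref{eq:hess2} yields
\begin{equation}\label{eq:gap2}
\Gamma\geq c\,|\zeta|^2\min\big\{\gamma_j\colon\rho_j\geq|\zeta|/(4R_1)\big\}.
\end{equation}
If $\Gamma\to0$ along a sequence of such pairs in $B$, then $\eta\to0$ by \eqref{eq:gap1}. If $|\zeta|$ stayed away from $0$ along a subsequence, then \eqref{eq:steep} would eventually hold, and \eqref{eq:gap2} would bound $\Gamma$ from below, the minimum involving only finitely many indices. Hence $\xi\to0$. Thus $f_i$ is uniformly convex on bounded sets, and in particular it is a U-function. This proves (i).

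In case (ii) we have $\gamma_j=\rho_j^{q-2}$, so \eqref{eq:gap2} gives $|\zeta|^q\leq C\Gamma$ when \eqref{eq:steep} holds. Since $r\geq2$ and $\psi$ is bounded, $\nu(s)\leq Cs^{2/q}$ for all $s\geq0$. So, when \eqref{eq:steep} fails, $|\zeta|^q\leq C|\eta|^2\leq C\Gamma$. Finally, $|\eta|^q\leq C|\eta|^2\leq C\Gamma$. Hence $|\xi|^q\leq C\Gamma$, and $f_i$ is of power type $q$.
\end{proof}

\begin{corollary}\label{c:lower}
Let $2\leq N\leq d$.
\begin{enumerate}[(i)]
\item There are $C^\infty$ U-functions $f_1,\dots,f_N$ on $\R^d$ with $\dim_H\M=d$.
\item If $2\leq r<q$, there are $C^r$ U-functions $f_1,\dots,f_N$ of power type $q$ on $\R^d$ with $\dim_H\M\geq\Delta(r/q)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $Y=\R^m$. Put $\alpha=0$ in case (i) and $\alpha=r/q$ in case (ii). Choose $\beta_l\in(\alpha,1)$ with $\beta_l\to\alpha$, and pairwise disjoint open cubes $Q_l\subset T$, for $l\geq1$. Multiply the map of Proposition~\ref{p:fbm}, with $\beta=\beta_l$, by a smooth cutoff equal to $1$ on $[0,1]^k$, and then rescale and translate the variable. We obtain a map $\psi^{(l)}$ supported in $Q_l$, H\"older continuous of some order greater than $\alpha$, whose graph over $Q_l$ has Hausdorff dimension at least $\Delta(\beta_l)$.

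Multiplication by a positive constant preserves these properties. So we may assume that $|\psi^{(l)}|\leq2^{-l}$ and, in case (ii), that the modulus of continuity of $\psi^{(l)}$ is at most $2^{-l}\mu_\alpha$. Theorem~\ref{t:graph}, applied to $\psi=\sum_l\psi^{(l)}$, gives $\dim_H\M\geq\sup_l\Delta(\beta_l)$.
\end{proof}

The next example shows that the SDP imposes no bound on the covering numbers of $\M$.

\begin{example}\label{e:hilbert}
Let $K\subset\ell_2$ be nonempty and compact. Its closed convex hull is compact, connected and locally connected. By the Hahn--Mazurkiewicz theorem it equals $\psi([0,1])$ for a continuous map $\psi$, which we extend to $\R$ with compact support. Theorem~\ref{t:graph} gives two $C^\infty$ U-functions on $\R\times\ell_2$, with the SDP, whose Pareto set is an arc with projection on $\ell_2$ containing $K$. If $K$ is the Hilbert cube, this arc has infinite Hausdorff dimension.
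\end{example}

\section{Measure and dimension of the Pareto set}\label{s:main}

We can now state the main result.

\begin{theorem}\label{t:main}
Let $f_1,\dots,f_N$ be U-functions on a reflexive Banach space $X$.
\begin{enumerate}[(i)]
\item If the $f_i$ are of power type $q$, then $\cov(\M,\epsilon)\leq C\epsilon^{-(N-1)q/2}$ for $0<\epsilon\leq1$.
\item If $X=\R^d$ and $N\leq d$, then $\M$ has Lebesgue measure zero.
\item If $X=\R^d$, $N\leq d$ and the $f_i$ are of power type $q$, then
\[
\dim_H\M\leq\dim_P\M\leq\min\Big\{\frac{(N-1)q}{2},\ d-\frac{2(d-N+1)}{q}\Big\}.
\]
\end{enumerate}
For all $q\geq2$ and $2\leq N\leq d$, there are $C^2$ U-functions of power type $q$ for which both inequalities in (iii) are equalities.
\end{theorem}

The proof rests on two lemmas. Let $H=\{v\in\R^N\colon\sum_iv_i=0\}$, a space of dimension $k$, and let $\Pi$ be the orthogonal projection of $\R^N$ onto $H$. The first lemma uses Minty's parametrization of a monotone relation \cite{Minty}. A similar device underlies Dudley's approximation of convex bodies by polytopes \cite{Dudley}.

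\begin{lemma}\label{l:cells}
There is $C>0$ such that, for every $\epsilon\in(0,1]$, the simplex $\Sigma_N$ can be partitioned into at most $C\epsilon^{-k}$ sets, called cells, so that
\[
u_t(\phi(s))-u_t(\phi(t))\leq\epsilon^2,\qquad\big|\Pi\big(F(\phi(s))-F(\phi(t))\big)\big|\leq\epsilon
\]
whenever $s$ and $t$ belong to the same cell.
\end{lemma}

\begin{proof}
The map $\Theta(t)=\Pi\big(t-F(\phi(t))\big)$ has bounded range in $H$. Partition this range into at most $C\epsilon^{-k}$ sets of diameter at most $\epsilon$, and take their preimages as cells. For $s,t$ in the same cell, put $v=s-t\in H$ and $w=F(\phi(t))-F(\phi(s))$. Then
\begin{equation}\label{eq:monotone}
\langle v,w\rangle=\big[u_s(\phi(t))-u_s(\phi(s))\big]+\big[u_t(\phi(s))-u_t(\phi(t))\big],
\end{equation}
and both brackets are nonnegative. The two estimates now follow from
\[
\epsilon^2\geq|\Theta(s)-\Theta(t)|^2=|v|^2+|\Pi w|^2+2\langle v,w\rangle .\qedhere
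\]
\end{proof}

For a nonempty set $S\subset\{1,\dots,N\}$, let $\M_S$ be the Pareto set of the subfamily $(f_i)_{i\in S}$. Let $\E_S$ be the set of points of $\M_S$ that lie in no $\M_{S'}$ with $S'\subsetneq S$. Then
\begin{equation}\label{eq:strata}
\M=\bigcup_S\E_S ,
\end{equation}
and $\E_S$ is a single point if $S$ is a singleton. We write $\E=\E_{\{1,\dots,N\}}$. The second lemma is the usual Carath\'eodory argument; compare \cite[Lemma~3.13]{GPD} in the smooth case.

\begin{lemma}\label{l:independent}
Let $X=\R^d$ and $x=\phi(t)\in\E$. Then all the $t_i$ are positive, and there are affinely independent vectors $p_i\in\partial f_i(x)$ with $\sum_it_ip_i=0$.
\end{lemma}

\begin{proof}
The first assertion follows from the definition of $\E$. Since $0\in\partial u_t(x)$, the sum rule provides $p_i\in\partial f_i(x)$ with $\sum_i t_ip_i=0$. Suppose that $\sum_iv_ip_i=0$ for some $v\in H\setminus\{0\}$. For a suitable $\lambda\in\R$, the vector $t'=t+\lambda v$ belongs to $\Sigma_N$ and has a zero coordinate. Then $0=\sum_it_i'p_i\in\partial u_{t'}(x)$. Hence $x=\phi(t')$, which contradicts $x\in\E$.
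\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Lemma~\ref{l:cells}, the image of each cell under $\phi$ lies in a ball of radius $\omega(\epsilon^2)$. For functions of power type $q$ this radius is at most $C\epsilon^{2/q}$, and (i) follows.

Now let $X=\R^d$ with $d\geq N$. We show that, on suitable pieces of $\E$, the image of a cell is also thin in $k$ directions. For each $x\in\E$, fix $t=t(x)$ with $x=\phi(t)$ and vectors $p_i$ as in Lemma~\ref{l:independent}. Define
\[
A_x\colon\R^d\to H,\qquad A_x\xi=\Pi\big(\langle p_1,\xi\rangle,\dots,\langle p_N,\xi\rangle\big).
\]
The adjoint $v\mapsto\sum_iv_ip_i$ is injective on $H$, so $\dim\ker A_x=m$. For $l\in\N$, let $E_l$ be the set of all $x\in\E$ such that
\[
\min_it_i(x)\geq1/l,\qquad\dist(\xi,\ker A_x)\leq l\,|A_x\xi|\quad\text{for all }\xi\in\R^d .
\]
Then $\E=\bigcup_lE_l$.

Fix $l$ and $\epsilon\in(0,1]$. Let $x,x'\in E_l$ be such that $t=t(x)$ and $t(x')$ lie in the same cell. With the vectors $p_i$ chosen at $x$, put
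\[
e_i=f_i(x')-f_i(x)-\langle p_i,x'-x\rangle\geq0 .
\]
Since $\sum_it_ip_i=0$, we have $\sum_it_ie_i=u_t(x')-u_t(x)\leq\epsilon^2$. So the vector $e=(e_1,\dots,e_N)$ satisfies $|e|\leq\sum_ie_i\leq l\epsilon^2$, and
\[
|A_x(x'-x)|=\big|\Pi\big(F(x')-F(x)\big)-\Pi e\big|\leq\epsilon+l\epsilon^2\leq2l\epsilon .
\]
Thus $x'$ lies within distance $2l^2\epsilon$ of the $m$-dimensional plane $x+\ker A_x$, and within distance $\omega(\epsilon^2)$ of $x$. For fixed $x$, the points with these two properties can be covered by $C_l(1+\omega(\epsilon^2)/\epsilon)^m$ balls of radius $\epsilon$. Summing over the cells, we get
\begin{equation}\label{eq:cover}
\cov(E_l,\epsilon)\leq C_l\,\epsilon^{-d}\big(\epsilon+\omega(\epsilon^2)\big)^m .
\end{equation}

It follows that the outer Lebesgue measure of $E_l$ is at most $C_l(\epsilon+\omega(\epsilon^2))^m$, which tends to $0$ with $\epsilon$. So $\E$ is a null set. For functions of power type $q$, \eqref{eq:cover} gives $\dimB E_l\leq d-2m/q$, and so $\dim_P\E\leq d-2m/q$. The same argument applies to each subfamily with at least two members, for which the value of $m$ is no smaller. By \eqref{eq:strata} we obtain (ii) and, together with (i), also (iii).

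For $q>2$, the last assertion follows from Corollary~\ref{c:lower}(ii) with $r=2$. For $q=2$, take $f_i(x)=|x-x_i|^2$ with $x_1,\dots,x_N$ affinely independent; then $\M$ is a simplex of dimension $N-1=\Delta(1)$.
\end{proof}

\begin{remark}
The last example, with $N=d+1$, shows that the condition $N\leq d$ is needed in (ii). The exponent in (i) is optimal in $\ell_2$. Indeed, take an extremal family on $\R^d$ with $m\geq kq/2$, and pass to the functions $f_i(x)+|x'|^2$ on $\R^d\times\ell_2$.
\end{remark}

\begin{remark}
Part (i) does not follow from the H\"older regularity of $\phi$. Since U-functions are Lipschitz on bounded sets, \eqref{eq:growth} and \eqref{eq:monotone} give $\|\phi(s)-\phi(t)\|\leq C|s-t|^{1/(q-1)}$. The two functions $|x|^q\pm x$ on $\R$ show that this exponent cannot be improved. It yields only the dimension bound $(N-1)(q-1)$, which is larger than $(N-1)q/2$ for every $q>2$.
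\end{remark}

\section{Dimension of the Pareto set for smooth objective functions}\label{s:smooth}

By Theorem~\ref{t:main}, requiring two continuous derivatives does not reduce the largest dimension. We now show that further derivatives can reduce it.

\begin{theorem}\label{t:smooth}
Let $2\leq N\leq d$ and $r\geq2$. Let $f_1,\dots,f_N$ be $C^r$ U-functions of power type $q$ on $\R^d$.
\begin{enumerate}[(i)]
\item If $r\geq q$, then $\dimB\M\leq N-1$.
\item If $r<q$, then $\dim_P\M\leq\max\{d-1,\ d-(d-N+1)r/q\}$.
\end{enumerate}
\end{theorem}

In both parts we replace functions by Taylor polynomials and apply Proposition~\ref{p:semialg}. This idea comes from Yomdin's quantitative Sard theorem \cite{YC}. Part (ii) requires the following lemma, whose first step is borrowed from the classical proof of Sard's theorem.

\begin{lemma}\label{l:patterns}
Let $2\leq r<q$, let $a$ be a $C^r$ function on a neighborhood of the cube $Q_0=[0,1]^k\times[0,1]^m$, and let $Z$ be a subset of the interior of $Q_0$. Suppose that, for some $c>0$,
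\begin{equation}\label{eq:fiber}
a(y,z')-a(y,z)\geq c\,|z'-z|^q\qquad\big((y,z)\in Z,\ z'\in[0,1]^m\big).
\end{equation}
Then $\dim_PZ\leq\max\{d-1,\ d-mr/q\}$, where $d=k+m$.
\end{lemma}

\begin{proof}
Let $Z_0$ be the set of points of $Z$ at which all derivatives $\partial_z^\beta a$ with $1\leq|\beta|\leq r-1$ vanish. By \eqref{eq:fiber}, those of order one vanish on all of $Z$. At a point of $Z\setminus Z_0$, consider a nonvanishing derivative in $z$ of least positive order. We see that the point belongs to one of the $C^1$ hypersurfaces
\[
\{\partial_z^\beta a=0,\ \nabla\partial_z^\beta a\neq0\},\qquad1\leq|\beta|\leq r-2 .
\]
So $\dim_P(Z\setminus Z_0)\leq d-1$, and it suffices to estimate $\dimB Z_0$. By Taylor's formula,
\begin{equation}\label{eq:flat}
a(y,z')-a(y,z)\leq C|z'-z|^r\qquad\big((y,z)\in Z_0,\ z'\in[0,1]^m\big).
\end{equation}

Apply Proposition~\ref{p:semialg} to the zero sets of the nonzero polynomials of degree less than $r$ on $\R^k$. We obtain $\kappa=\kappa(k,r)\geq1$ with the following property. For every integer $K\geq2$, if a cube of $\R^k$ is divided into $K^k$ equal closed subcubes, then a polynomial of degree less than $r$ takes both a positive and a negative value on at most $\kappa K^{k-1}$ of them.

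Fix $K$. For $j\geq0$, divide $Q_0$ into closed cubes of side $\delta=K^{-j}$, and let $n_j$ be the number of these cubes that meet $Z_0$. Write such a cube as $I\times J$, with $I\subset\R^k$ and $J\subset\R^m$. Its \emph{pattern} is the set of those among the $K^k$ subcubes $I'$ of $I$ for which $I'\times J$ meets $Z_0$. We call the cube \emph{heavy} if its pattern has more than $\kappa K^{k-1}$ elements.

We claim that there is a constant $\Lambda$, independent of $j$, such that if two heavy cubes $I\times J_1$ and $I\times J_2$ have the same pattern, then the centers $z_1,z_2$ of $J_1,J_2$ satisfy $|z_1-z_2|\leq\Lambda\delta^{r/q}$.

Let $\Lambda\geq\sqrt m$ and suppose that $|z_1-z_2|>\Lambda\delta^{r/q}$. Put $g(y)=a(y,z_2)-a(y,z_1)$, and let $P$ be the Taylor polynomial of $g$ of degree $r-1$ at the center of $I$. Then $|g-P|\leq C\delta^r$ on $I$. Let $I'$ belong to the common pattern, and choose $(y,z)\in Z_0\cap(I'\times J_1)$. We have $|z-z_1|\leq\sqrt m\,\delta/2$, and hence $|z-z_2|\geq\Lambda\delta^{r/q}/2$. By \eqref{eq:fiber} and \eqref{eq:flat},
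\[
P(y)\geq\big[a(y,z_2)-a(y,z)\big]-\big[a(y,z_1)-a(y,z)\big]-C\delta^r\geq\big(c(\Lambda/2)^q-C'\big)\delta^r,
\]
where $C'$ does not depend on $\Lambda$ or $j$. For $\Lambda$ large enough, $P(y)>0$. Exchanging the roles of $J_1$ and $J_2$, we find a point of $I'$ at which $P<0$. So $P$ takes both signs on more than $\kappa K^{k-1}$ subcubes of $I$. This contradiction proves the claim.

There are $\delta^{-k}$ choices of $I$, and at most $2^{K^k}$ patterns for each of them. By the claim, at most $C\delta^{(r/q-1)m}$ heavy cubes share both $I$ and the pattern. Hence the number of heavy cubes is at most $C_K\delta^{-(d-mr/q)}$. A cube that is not heavy contains at most $\kappa K^{k-1}K^m$ cubes of the next generation that meet $Z_0$, while a heavy one contains at most $K^d$. Therefore
\[
n_{j+1}\leq\kappa K^{d-1}n_j+C_KK^{j(d-mr/q)} .
\]
By induction, $n_j\leq C_K(j+1)\max\{\kappa K^{d-1},K^{d-mr/q}\}^j$, and so
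\[
\dimB Z_0\leq\max\Big\{d-1+\frac{\log\kappa}{\log K},\ d-\frac{mr}q\Big\}.
\]
Since $\kappa$ does not depend on $K$, we conclude by letting $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
(i) Let $B$ be the closed unit ball of $\R^d$, and let $\mathcal P$ be the space of $N$-tuples $P=(P_1,\dots,P_N)$ of polynomials of degree at most $r$ on $\R^d$. By semialgebraic selection, there is a semialgebraic map $\sigma\colon\mathcal P\times\Sigma_N\to B$ such that $\sigma(P,t)$ minimizes $\sum_it_iP_i$ over $B$. The sets $V_P=\{\sigma(P,t)\colon t\in\Sigma_N\}$ form a semialgebraic family and have dimension at most $k$. Proposition~\ref{p:semialg} gives $\cov(V_P,\lambda)\leq\kappa\lambda^{-k}$ for all $P$ and all $\lambda\in(0,1]$.

Let $c$ be the constant in \eqref{eq:growth} for the set $\M+B$, and fix $\lambda\in(0,1/4)$. The derivatives of order $r$ of the $f_i$ are uniformly continuous on bounded sets, and $r\geq q$. So there is $\delta_0\in(0,1]$ such that, for all $x_0\in\M$ and $0<\delta\leq\delta_0$, the Taylor polynomials $P_i$ of degree $r$ of $\xi\mapsto f_i(x_0+\delta\xi)$ at $0$ satisfy
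\[
|f_i(x_0+\delta\xi)-P_i(\xi)|\leq\frac c2(\lambda\delta)^q\qquad(\xi\in B).
\]
If $\phi(t)\in x_0+\delta B$, then the point $x'=x_0+\delta\sigma(P,t)$ satisfies $u_t(x')\leq u_t(\phi(t))+c(\lambda\delta)^q$. By \eqref{eq:growth}, $|x'-\phi(t)|\leq\lambda\delta$. Thus $\M\cap(x_0+\delta B)$ lies within distance $\lambda\delta$ of $x_0+\delta V_P$. It can be covered by at most $\kappa\lambda^{-k}$ balls of radius $2\lambda\delta$, and hence by as many balls of radius $4\lambda\delta$ with centers in $\M$. Iterating, we obtain
\[
\dimB\M\leq\frac{\log(\kappa\lambda^{-k})}{\log(1/(4\lambda))} .
\]
The right-hand side tends to $k$ as $\lambda\to0$.

(ii) By \eqref{eq:strata} it suffices to consider $\E$, since the bound does not increase when we pass to a subfamily. Let $x_0\in\E$. By Lemma~\ref{l:independent}, the gradients of $f_1-f_N,\dots,f_k-f_N$ at $x_0$ are linearly independent. Choose a linear map $\ell\colon\R^d\to\R^m$ such that
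\[
\Psi=(f_1-f_N,\dots,f_k-f_N,\ell)
\]
has invertible derivative at $x_0$. On some bounded open neighborhood $W$ of $x_0$, the map $\Psi$ is a bi-Lipschitz $C^r$ diffeomorphism. Let $Q_0\subset\Psi(W)$ be a closed cube centered at $\Psi(x_0)$, and put
\[
a=f_N\circ(\Psi|_W)^{-1},\qquad Z=\Psi(\M\cap W)\cap\operatorname{int}Q_0 .
\]
Let $\phi(t),x'\in W$ be such that $\Psi(\phi(t))=(y,z)\in Z$ and $\Psi(x')=(y,z')\in Q_0$. The function $u_t-f_N=\sum_{i\leq k}t_i(f_i-f_N)$ takes the same value at $x'$ and at $\phi(t)$. By \eqref{eq:growth},
\[
a(y,z')-a(y,z)=u_t(x')-u_t(\phi(t))\geq c\,|x'-\phi(t)|^q\geq c'|z'-z|^q .
\]
After rescaling $Q_0$, Lemma~\ref{l:patterns} gives the required bound for the part of $\M$ in a neighborhood of $x_0$. Countably many such neighborhoods cover $\E$, which completes the proof.
\end{proof}

Let $\mathcal D_r(d,N,q)$ be the supremum of $\dim_H\M$ over all families of $N$ U-functions on $\R^d$ that are of class $C^r$ and of power type $q$. By Theorem~\ref{t:main}, $\mathcal D_2(d,N,q)=\Delta(2/q)$.

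\begin{corollary}\label{c:smooth}
Let $2\leq N\leq d$ and $r,q\geq2$.
\begin{enumerate}[(i)]
\item $\mathcal D_r(d,N,q)=N-1$ if and only if $r\geq q$.
\item If $q\geq(d-N+1)r$, then $\mathcal D_r(d,N,q)=d-(d-N+1)r/q$, and the supremum is attained.
\item If $N=d$, then $\mathcal D_r(d,N,q)=d-\min\{1,r/q\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The quadratic example in the proof of Theorem~\ref{t:main} is of power type $q$ for every $q\geq2$, so the value $N-1$ always occurs. If $r\geq q$, it is the largest one by Theorem~\ref{t:smooth}(i). If $r<q$, Corollary~\ref{c:lower} gives a family with $\dim_H\M\geq\Delta(r/q)>N-1$. This proves (i).

In (ii), the case $q=r$ forces $m=1$ and is covered by (i). If $q>r$, then $r/q\leq1/m\leq k/m$, so $\Delta(r/q)=d-mr/q\geq d-1$. The lower bound of Corollary~\ref{c:lower} then agrees with the upper bound of Theorem~\ref{t:smooth}(ii). Part (iii) is the case $m=1$ of (i) and (ii).
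\end{proof}

\begin{remark}
The only parameters for which we have not determined $\mathcal D_r(d,N,q)$ are those with $3\leq r<q<(d-N+1)r$. For them, the results above give
\[
N-1<\Delta(r/q)\leq\mathcal D_r(d,N,q)\leq\min\{d-1,\ \Delta(2/q)\}.
\]
\end{remark}

\end{document}
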